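# Single-Scheme Achievability of the LM Rate in Lossy Joint Source-Channel Coding over Unknown Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study lossy transmission of a known memoryless source over an unknown memoryless, possibly nonstationary channel, with standard Borel alphabets and common randomness. Mahmood, Viswanathan and Du obtained the generalized mutual information in this setting as an envelope over a family of codes. They left open the larger LM rate, and achievability by a single code. We keep their encoder and use a decoder built on a permutation test.

Under moment and variance conditions, and with one input law at all positions, this single code satisfies a normal-approximation bound for all values of the LM parameters at once, for an arbitrary product metric. For stationary channels of finite mutual information the remainder is $\frac12\log k+O(1+L_n)$. Here $k$ and $n$ are the source and channel blocklengths, and $L_n$ is the information that the output reveals about the composition of the input.

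We show that $L_n=O(1)$ for indecomposable stationary channels of finite $\chi^2$-information. It is $O(n^{1-\gamma})$ when the channel's likelihood ratio has tail $O(z^{-\gamma})$ with $0<\gamma<1$. A converse shows that this order is the best possible, whatever the decoder, for channel-blind codes whose input has the prescribed i.i.d. law and is independent of the source.

## I. Introduction

A joint source-channel code is usually designed for a model of the channel and then run on a different channel. Mahmood, Viswanathan and Du [1] analyzed this situation for general alphabets. Their decoder raises the design likelihood to a power $t>0$. Their main result [1, Theorem 1] states that, under regularity and moment conditions, the excess-distortion probability is at most $\epsilon$ when

$$\sum_{i=1}^n C_i-kR\ \ge\ \sqrt{kV_S+\sum_{i=1}^nV_i}\ \mathsf Q^{-1}(\epsilon)+\Big(\bar c-\frac12\Big)\log k+O(1).\tag{1}$$

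Here $R$ and $V_S$ are the rate-distortion and rate-dispersion functions, and $\mathsf Q$ is the Gaussian tail function. The numbers $C_i,V_i$ are the mean and variance of a $t$-dependent information density. The constant $\bar c\ge1$ depends on the source and can be arbitrarily large.

Maximizing over $t$ gives the generalized mutual information (GMI). But each $t$ defines a different code, and the best $t$ depends on the unknown channel. The LM rate, which can exceed the GMI, involves a further maximization over a function $a$ on the input alphabet. The conclusion of [1] proposes three extensions: arbitrary metrics, the LM rate, and achievability by a single scheme. We obtain all three.

The idea is to compare each candidate codeword with its own permutations. Its rank among them is unchanged if the metric is raised to a power $t$ or multiplied by $\prod_i e^{a(x_i)}$. So $t$ and $a$ can be chosen in the analysis, after the channel has been fixed. The difficulty is that, on a continuous alphabet, the permutations of a word form a null set for the i.i.d. law, so the method of types does not apply. We replace it by a change of measure whose cost is $L_n$.

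### A. Related Work and Contributions

The dispersion of lossy joint source-channel coding was found in [2] and, for finite alphabets by type-based methods, in [4]. The Poisson construction used in [1] and here is due to Li and Anantharam [5].

In channel coding over finite alphabets, constant-composition codes achieve the LM rate with one scheme. For general alphabets, Ganti, Lapidoth and Telatar [6] obtained the LM rate, and Scarlett, Martinez and Guillén i Fàbregas [7] obtained its second-order term. Their codebooks are built from auxiliary costs that depend on the true channel; see [8, Section 3.4].

Our contributions are as follows.

1. **One code for all $(t,a)$** (Theorem 1 and Corollary 1). Under moment and variance conditions, and with a common input law when $a\ne0$, we prove a bound of the form (1) with the LM information density. It contains (1), with $\bar c-\frac12$ lowered to $\frac12$.
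2. **A smaller dispersion** (Theorem 2). For stationary channels with $L_n=o(\sqrt n/\log n)$, a channel-independent modification of the codebook replaces the variance by the conditional variance of [7].
3. **The exact order of the price of not knowing the channel** (Theorem 3). Under the tail condition $O(z^{-\gamma})$, the worst-case price is of order $n^{1-\gamma}$ for codes with the prescribed i.i.d. input, independent of the source. For stationary channels the second-order term therefore survives under the tail $o(z^{-1/2})$, and can be lost under $O(z^{-1/2})$.

Several ingredients come from earlier work. Permutation tests are classical. Scoring candidates by rank and merging scores by a minimum is due to Feder and Lapidoth [9], and was developed by Elkayam and Feder [10], [11]. The gain of $n^{-1/2}$ in a pairwise error probability follows [16, Lemma 47]. Proposition 2(a) is a random-composition relative of the permanent bounds of Han and Niles-Weed [12]. The power-law example in Theorem 3 is suggested by redundancy bounds for countable alphabets [17].

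The term $\frac12\log k$ comes from distortion-ball estimates [15], [3]. It was shown to be exact by Tan [13] for compression of discrete sources, and by Mahmood [14] for a Gaussian source over block erasure channels. What is new here is that this term is retained while $t$ and $a$ are unknown.

Section II defines the code. Section III gives the achievability results and Section IV the converse. The proofs are in the appendices.

## II. Preliminaries

### A. Notation, Regularity Assumptions and Basic Definitions

Alphabets are standard Borel, functions are measurable, and logarithms are natural. The letter $c$ denotes positive constants whose value may change.

The source $S^k$ is i.i.d. $P_S$. The distortion $\mathsf d_k$ is the average of a letter distortion $\mathsf d\ge0$. A code is $(d,\epsilon,n,k)$ if $P_e:=\mathbb P(\mathsf d_k(S^k,\widehat Z^k)>d)\le\epsilon$, where the probability includes the common randomness. We fix $0<\beta_-\le\beta_+<\infty$ and call $(n,k)$ *admissible* if $\beta_-\le k/n\le\beta_+$.

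The following source assumptions hold throughout. They are those of [1], with a ninth moment lowered to a sixth.

- **A1.** The rate-distortion function $R=R_d(P_S)$ is attained by a unique $P^*_{Z|S}$, with output law $P_Z^*$. Also $\mathbb E\min_{z\in F}\mathsf d(S,z)<\infty$ for some finite set $F$.
- **A2.** $\inf\{d':R_{d'}(P_S)<\infty\}<d<\inf_z\mathbb E\,\mathsf d(S,z)$, so that $0<R<\infty$.
- **A3.** $\mathbb E\,\mathsf d(S,Z)^6<\infty$ when $Z\sim P_Z^*$ is independent of $S$.

Let $\lambda^*=-\partial_dR_d(P_S)>0$, and define

$$\jmath(s)=-\log\mathbb E_{P_Z^*}e^{\lambda^*(d-\mathsf d(s,Z))},\qquad V_S=\operatorname{Var}\jmath(S),\qquad \mathcal J=\sum_{i=1}^k\jmath(S_i).$$

It is known [18], [3, Section II] that $\mathbb E\jmath(S)=R$, that $P^*_{Z|S}$ has mean distortion $d$, and that

$$\frac{dP^*_{Z|S=s}}{dP_Z^*}(z)=e^{\jmath(s)+\lambda^*(d-\mathsf d(s,z))},\qquad \mathbb E\,e^{\jmath(S)+\lambda^*(d-\mathsf d(S,z))}\le1\ \text{ for all }z.\tag{2}$$

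Let $\rho(s^k)$ be the $(P_Z^*)^{\otimes k}$-probability of the ball $\{z^k:\mathsf d_k(s^k,z^k)\le d\}$.

Besides the Berry–Esseen theorem, we use the Donsker–Varadhan inequality $\mathbb E_P\,\xi\le D(P\|P_0)+\log\mathbb E_{P_0}e^\xi$. We also use Esseen's concentration inequality [19]: if the $\xi_j$ are independent and the $\xi_j'$ are independent copies, then with an absolute constant $c$,

$$\sup_u\mathbb P\Big(u\le\sum_j\xi_j\le u+1\Big)\le c\Big(1+\sum_j\mathbb E\min\{1,(\xi_j-\xi_j')^2\}\Big)^{-1/2}.\tag{3}$$

### B. One-Shot Joint Source-Channel Coding

A *design* consists of input laws $Q_1,\dots,Q_n$, metrics $q_i:\mathcal X\times\mathcal Y\to[0,\infty)$, and a nominal exponent $t_0>0$. In [1], $q_i$ is the density of a design channel and $Q_i$ achieves its capacity. We allow any choice. Write $Q^n=\bigotimes_iQ_i$ and $q(x^n,y^n)=\prod_iq_i(x_i,y_i)$.

Let $H_1$ and $H_2$ be the sets of odd and even positions. Given $x^n$, we draw a comparison word $\bar X^n$ in one of two ways.

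- For $\sigma=0$, draw $\bar X^n\sim Q^n$.
- For $\sigma=1$, permute the letters of $x^n$ uniformly within $H_1$ and, independently, within $H_2$. This option is used only when all $Q_i$ are equal.

Define

$$p_\sigma(x^n,y^n)=\mathbb P\big(q(\bar X^n,y^n)\ge q(x^n,y^n)\big),\qquad r_{\sigma,t}(x^n,y^n)=\frac{\mathbb E\,q(\bar X^n,y^n)^t}{q(x^n,y^n)^t}.$$

We set $r_{\sigma,t}=\infty$ unless its numerator and denominator both lie in $(0,\infty)$. Let $b=\sqrt{1+kV_S}$, and define a probability density on $(0,\infty)$ by

$$w(T)=\frac1{2bT}\exp\Big(-\frac{|\log T-kR-\frac12\log k|}{b}\Big).$$

**Definition 1.** The code $\mathcal C_{n,k}$ uses a shared Poisson process $\{(X_j^n,Z_j^k,T_j)\}_{j\ge1}$ with intensity $Q^n\times(P_Z^*)^{\otimes k}\times\mathrm{Leb}_{(0,\infty)}$. The encoder sends $X_j^n$ for the earliest point with $\mathsf d_k(S^k,Z_j^k)\le d$. The decoder outputs $Z_j^k$ for the point that uniquely minimizes $\Gamma(X_j^n,T_j,Y^n)$, where

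$$\Gamma(x^n,T,y^n)=\min_\sigma\ \min\Big\{\frac{p_\sigma(x^n,y^n)}{w(T)},\ T\,r_{\sigma,t_0}(x^n,y^n)\Big\}.$$

Either terminal uses the first point of the process if the required point does not exist.

The encoder is that of [1], and the score $T\,r_{0,t_0}$ alone gives the decoder of [1]. The code depends neither on the true channel nor on $\epsilon$.

Let the true channels be $P_1,\dots,P_n$. Below, the pairs $(X_i,Y_i)\sim Q_i\times P_i$ are independent of each other and of $S^k$, and $P_{Y_i}$ is the law of $Y_i$.

**Proposition 1.** Let $E_1$ be an independent unit exponential variable and $T=E_1/\rho(S^k)$. Then

$$P_e\le\mathbb E\min\{1,4\,\Gamma(X^n,T,Y^n)\},$$

where the minimum is read as $1$ if $\rho(S^k)=0$. If the codewords, and hence $X^n$, are instead drawn from a law with density at most $A$ relative to $Q^n$, the bound holds with $4A$ in place of $4$.

*Proof:* See Appendix A.

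### C. Quantities for the Mismatched-Design Analysis

For $t>0$ and $a:\mathcal X\to\mathbb R$, put

$$g_i(x,y)=\frac{q_i(x,y)^te^{a(x)}}{\int q_i(x',y)^te^{a(x')}Q_i(dx')},\qquad \imath_i=\log g_i.$$

Call $(t,a)$ *regular* if, for each $i$, the denominator lies in $(0,\infty)$ for $P_{Y_i}$-almost every $y$ and $\imath_i(X_i,Y_i)$ is integrable. For such a pair let

$$C_i=\mathbb E\,\imath_i(X_i,Y_i),\qquad V_i=\operatorname{Var}\imath_i(X_i,Y_i),\qquad\mathcal I=\sum_{i=1}^n\imath_i(X_i,Y_i).$$

In the *stationary case*, $(Q_i,q_i,P_i)=(Q,q,P)$ for all $i$, and we drop the index. The LM rate $I_{\rm LM}$ is then the supremum of $C$ over regular pairs [6]. The GMI is the supremum with $a=0$.

**Definition 2.** Let $M_h$ be the composition (multiset) of $(X_i)_{i\in H_h}$. The *composition leakage* is

$$L_n=I(M_1;Y_{H_1})+I(M_2;Y_{H_2}).$$

The leakage does not depend on the metric or on $(t,a)$.

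**Proposition 2.** Let $Q_i=Q$ for all $i$. Suppose that $f_i=d(Q\times P_i)/d(Q\times P_{Y_i})$ exists, and put $\Lambda_i=f_i(X_i,Y_i)$.

(a) If $\mathbb E\Lambda_i\le1+B$ and the maximal correlation of $(X_i,Y_i)$ is at most $\alpha<1$ for all $i$, then $L_n\le2B/(1-\alpha^2)$.

(b) In all cases, $L_n\le\sum_{i=1}^n\mathbb E\log(1+\Lambda_i/\lceil i/2\rceil)$. If $\mathbb P(\Lambda_i>z)\le Bz^{-\gamma}$ for all $i$ and $z>0$, with $0<\gamma<1$, then $L_n=O(n^{1-\gamma})$.

(c) In the stationary case, $L_n=o(n)$ if $I(Q,P)<\infty$, and $L_n=o(\sqrt n)$ if $\mathbb P(\Lambda>z)=o(z^{-1/2})$. Moreover $L_n=O(1)$ if the $\chi^2$-information $\mathbb E\Lambda-1$ is finite and the channel is *indecomposable*, meaning that no nonconstant function of $X$ almost surely equals a function of $Y$.

*Proof:* See Appendix B.

The last quantity measures how much the metric varies among competing words.

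**Definition 3.** Let $(\tilde X_i,\tilde Y_i)$ be independent with laws $g_i(x,y)Q_i(dx)P_{Y_i}(dy)$.

- For $\sigma=0$, a *block* is a singleton $\{i\}$, and $\tilde X_i'$ is a conditionally independent copy of $\tilde X_i$ given $\tilde Y_i$.
- For $\sigma=1$, a block is any subset $F$ of $H_1$ or of $H_2$, and $\tilde X_F'$ is a conditionally independent copy of $\tilde X_F$ given $\tilde Y_F$ and the composition of $\tilde X_F$.

For a block $F$, put

$$\delta(F)=\mathbb E\min\Big\{1,\Big(\sum_{i\in F}\big[\imath_i(\tilde X_i,\tilde Y_i)-\imath_i(\tilde X_i',\tilde Y_i)\big]\Big)^2\Big\}.$$

The *spread* $\nu_n$ is the maximum of $\sum_j\delta(F_j)$ over families of disjoint blocks.

## III. Mismatched-Design Results in the Memoryless Block Coding Framework

The first lemma is the main step. It shows that the rank $p_1$, which involves neither $t$ nor $a$, is controlled by every LM information density.

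**Lemma 1.** Let $(t,a)$ be regular. Assume one of the following.

- $\sigma=0$ and $a=0$. Put $\ell_n=0$. In this case $(H_1,H_2)$ may be any partition of the positions.
- $\sigma=1$ and all $Q_i$ are equal. Put $\ell_n=L_n$.

Then there are variables $\Xi_1,\Xi_2\ge0$, with $\Xi_h$ a function of $(X_i,Y_i)_{i\in H_h}$, such that almost surely

$$p_\sigma(X^n,Y^n)\le\frac{e^{-\mathcal I+\Xi_1+\Xi_2}}{\sqrt{1+\nu_n}},\qquad r_{\sigma,t}(X^n,Y^n)\le e^{-\mathcal I+\Xi_1+\Xi_2}.$$

They satisfy $\mathbb E[\Xi_1+\Xi_2]\le\ell_n+c$ for an absolute constant $c$.

*Proof:* See Appendix C.

The second lemma refines [3, Lemma 2] by keeping the quadratic remainder as a random variable.

**Lemma 2.** We have $\mathbb E|\jmath(S)|^3<\infty$. There is a function $m$ with $\mathbb Em(S)=0$ and $\mathbb Em(S)^2<\infty$ such that, for large $k$ and with probability at least $1-c/k$,

$$\log\frac1{\rho(S^k)}\le\mathcal J+\frac12\log k+c\Big(1+\frac{\Delta^2}k\Big),\qquad\Delta=\sum_{i=1}^km(S_i).$$

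*Proof:* See Appendix D.

**Theorem 1 (One code for all parameters).** Fix $\epsilon\in(0,1)$ and $\kappa_1,\kappa_2>0$. There are constants $c$ and $n_0$, depending only on these numbers, $\beta_\pm$ and $(P_S,\mathsf d,d)$, with the following property.

Let $(n,k)$ be admissible with $n\ge n_0$. Take any design, any channels $P_1,\dots,P_n$, and any regular $(t,a)$ with $\sum_i\mathbb E|\imath_i(X_i,Y_i)-C_i|^3\le\kappa_1n$. Assume one of the following.

- **GMI case** ($\sigma=0$, $\ell_n=0$): $a=0$ and $kV_S+\sum_{i=1}^nV_i\ge\kappa_2n$.
- **LM case** ($\sigma=1$, $\ell_n=L_n$): all $Q_i$ are equal, and $kV_S+\sum_{i\in H_h}V_i\ge\kappa_2n$ for $h=1,2$.

Then $\mathcal C_{n,k}$ is a $(d,\epsilon,n,k)$ code whenever

$$\sum_{i=1}^nC_i-kR\ \ge\ \sqrt{kV_S+\sum_{i=1}^nV_i}\ \mathsf Q^{-1}(\epsilon)+\frac12\log k+\frac12\log\frac{1+kV_S}{1+\nu_n}+c(1+\ell_n).\tag{4}$$

The second logarithm may be omitted if $r_{\sigma,t}(X^n,Y^n)=r_{\sigma,t_0}(X^n,Y^n)$ almost surely, and in particular if $t=t_0$.

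*Proof:* See Appendix E.

In the stationary case the second logarithm is never needed.

**Corollary 1.** Consider the stationary case, with $I(Q,P)<\infty$ and $(n,k)$ admissible.

(a) If $\limsup_n kR/n<I_{\rm LM}$, then $P_e\to0$ for the codes $\mathcal C_{n,k}$.

(b) Let $(t,a)$ be regular with $\mathbb E|\imath(X,Y)|^3<\infty$ and $V_S+V>0$. There is a $c$, independent of $n$ and $k$, such that for large $n$ the code $\mathcal C_{n,k}$ is $(d,\epsilon,n,k)$ whenever

$$nC-kR\ \ge\ \sqrt{kV_S+nV}\ \mathsf Q^{-1}(\epsilon)+\frac12\log k+c(1+L_n).\tag{5}$$

If $a=0$, then $L_n$ may be omitted.

*Proof:* See Appendix F.

The next theorem replaces $V$ by $V^{\rm c}=\mathbb E\operatorname{Var}(\imath(X,Y)\mid X)\le V$, which helps when $\epsilon<\frac12$.

**Theorem 2.** For every $Q$ there are codeword laws $\widehat Q_n$, depending only on $Q$ and $n$, with the following property. Draw the codewords in Definition 1 from $\widehat Q_n$ and keep the same score $\Gamma$. Consider the stationary case with $L_n=o(\sqrt n/\log n)$. Let $(t,a)$ be regular with $\mathbb E|\imath(X,Y)|^3<\infty$ and $V_S+V^{\rm c}>0$. Then $\limsup_nP_e\le\epsilon$ along every admissible sequence with

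$$nC-kR\ \ge\ \sqrt{kV_S+nV^{\rm c}}\ \mathsf Q^{-1}(\epsilon).$$

*Proof:* See Appendix G.

### A. Discussion of Theorem 1

Take the design of [1], with $a=0$ and $t=t_0$. The hypotheses of [1, Theorem 1] imply those of the GMI case, and (4) gives (1) with $\frac12$ in place of $\bar c-\frac12$. By the converse in [14], the coefficient $\frac12$ cannot be lowered in general.

The same code satisfies (4) for every other eligible $(t,a)$. Because the constants are uniform, $(t,a)$ may vary with $n$, as the optimal pair does for a nonstationary channel. The variance conditions hold automatically when $V_S>0$.

If $\nu_n$ is of order $n$, the logarithmic terms in (4) total $\frac12\log k+O(1)$ when $V_S>0$, and $O(1)$ when $V_S=0$. For a nonstationary channel with small spread and $t\ne t_0$, they can total as much as $\log k+O(1)$.

As an example, use the nearest-neighbor metric and any input law on the channel $Y=\psi(X)+N$. Here $\psi$ is an unknown bounded measurable function and $N$ is Gaussian with unknown positive variance. The transition density $p(y|x)$ is positive, so the channel is indecomposable. Also $\mathbb E\Lambda\le\int\sup_xp(y|x)\,dy<\infty$. The remainder in (5) is therefore $\frac12\log k+O(1)$, with no smoothness required of $\psi$ or $a$.

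**Remark 1.** The LM case also holds for an ensemble in which a candidate enters the score only through its metric value and its arrival time. Draw and share one word from $Q^n$, obtain all codewords from it by independent $\sigma=1$ permutations, and keep only the $\sigma=1$ scores. Appendix A applies conditionally on the shared word, and the transmitted word still has law $Q^n$. The rest of the proof is unchanged.

## IV. Limits of Channel-Blind Source-Channel Codes

We now show that the polynomial bound on the last term of (5) cannot be improved. Fix $\gamma\in(0,1)$. Let $\mathcal X=\mathbb N\times\{\pm1\}$ and $\mathcal Y=\mathcal X\cup\{\mathsf e\}$, and set

$$Q(u,v)=\frac{\omega_u}2,\qquad\omega_u\propto u^{-1/(1-\gamma)},\qquad q(x,y)=\mathbf 1\{y\in\{x,\mathsf e\}\}.$$

This is the metric of an erasure channel. For $\theta\in\{\pm1\}^{\mathbb N}$, the channel $P_\theta$ erases the input $(u,v)$ with probability $\eta_\theta(u,v)=\frac12+\frac14v\theta_u$, and otherwise delivers it.

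The output is $\mathsf e$ with probability $\frac12$ for every $\theta$. With $t=1$ and $a=\log\eta_\theta$, we get $g(x,\mathsf e)=2\eta_\theta(x)$ and $g(x,x)=1/Q(x)$. Thus $g$ is the true likelihood ratio, and $C=I(Q,P_\theta)=I_{\rm LM}$.

Relabeling $v$ as $v\theta_u$ shows that the law of $\imath(X,Y)$ does not depend on $\theta$. All its moments are finite and $V>0$. Summing $\omega_u$ over $\{u:2/\omega_u>z\}$ gives $\mathbb P(\Lambda>z)=O(z^{-\gamma})$. So (5) holds for every $\theta$, with remainder $O(n^{1-\gamma})$.

**Theorem 3.** There is a $c_\gamma>0$ with the following property. Fix $\epsilon\in(0,1)$ and any family of randomized $(n,k)$ codes that do not depend on $\theta$. Suppose that, averaged over the code's randomness, $X^n$ has law $Q^{\otimes n}$ and is independent of $S^k$. The decoders are arbitrary.

Then for almost every $\theta$ under fair coin tossing, all large $n$ and all admissible $k$, the code can be $(d,\epsilon,n,k)$ over $P_\theta^{\otimes n}$ only if

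$$nC-kR\ \ge\ \sqrt{kV_S+nV}\ \mathsf Q^{-1}(\epsilon)+c_\gamma n^{1-\gamma}.$$

*Proof:* See Appendix H.

A decoder that knows $\theta$ can use the metric $q\,\eta_\theta$, and the GMI case then gives remainder $\frac12\log k+O(1)$. So the term $n^{1-\gamma}$ is due to ignorance of the channel alone. The decoder of Definition 1 attains this order for every $\gamma$.

## V. Conclusion and Future Directions

One randomized source-channel code achieves the LM rate on every stationary memoryless channel of finite mutual information. Under moment and variance conditions it also satisfies a normal approximation for nonstationary channels, with a penalty controlled by the composition leakage.

Theorem 3 does not cover codes with other input laws. We also do not know whether the second logarithm in (4) is necessary for nonstationary channels of small spread. Derandomization and decoding complexity are not addressed.

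## Appendix A: Proof of Proposition 1

Fix $y^n$ and let $X'^n\sim Q^n$. For $u\ge0$,

$$\mathbb P\big(p_\sigma(X'^n,y^n)\le u\big)\le u,\qquad\mathbb E\big[1/r_{\sigma,t_0}(X'^n,y^n)\big]\le1.$$

For $\sigma=0$ this holds because $X'^n$ has the law of the comparison word. For $\sigma=1$ the same is true conditionally on the two compositions.

Integrate over time and use $\int w=1$. Each of the at most four scores is then at most $z$ on a set of $(Q^n\times\mathrm{Leb})$-measure at most $z$. Hence $\{\Gamma\le z\}$ has intensity at most $4Az$.

Now fix $S^k$ with $\rho(S^k)>0$. The selected point has an exponential arrival time $T$ of rate $\rho(S^k)$, and its channel word is independent of $(S^k,T)$. Given this point, the other points form a Poisson process. Its intensity is the original one with the region $\{\mathsf d_k(S^k,z^k)\le d,\ \text{time}<T\}$ removed, and it is conditionally independent of $Y^n$.

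If the selected point has a finite score, excess distortion requires another point with a score that is no larger. Markov's inequality for the number of such points gives the bound. ∎

## Appendix B: Proof of Proposition 2

We treat one half, numbering its positions $1,\dots,N$ and writing $M$ for its composition.

*(a)* The density of $(M,Y^N)$ relative to the product of its marginals is

$$W=\frac1{N!}\sum_\pi\prod_if_i(X_{\pi(i)},Y_i).$$

So $I(M;Y^N)=\mathbb E\log W\le\log\mathbb EW$.

Let $A_i:L^2(P_{Y_i})\to L^2(Q)$ have kernel $f_i$. Its squared Hilbert–Schmidt norm is $\mathbb E\Lambda_i$. Write $A_iA_i^*=\Pi+G_i$, where $\Pi$ is the projection onto constants. Then $G_i\succeq0$, $\Pi G_i=G_i\Pi=0$, $\operatorname{tr}G_i\le B$ and $\|G_i\|\le\alpha^2$.

The expectation of the $\pi$th product is

$$\int\prod_if_i(x_i,y_i)f_i(x_{\pi(i)},y_i)\,Q(dx_i)P_{Y_i}(dy_i).$$

It factors over the cycles of $\pi$. A cycle $(i_1,\dots,i_l)$ contributes the nonnegative number $1+\operatorname{tr}(G_{i_1}\cdots G_{i_l})\le1+B\alpha^{2(l-1)}$. By the cycle-index formula for the symmetric group,

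$$\mathbb EW\le[z^N]\ \frac1{1-z}\exp\Big(\sum_{l\ge1}\frac{B\alpha^{2(l-1)}z^l}l\Big)\le\exp\frac B{1-\alpha^2}.$$

The last step holds because this coefficient is a partial sum of the nonnegative coefficients of the exponential. Adding the two halves proves (a).

*(b)* Let $M^{(j)}$ be the composition of $X_1,\dots,X_j$. Since $M$ is a function of $(M^{(j)},X_{j+1}^N)$,

$$I(M;Y^N)=\sum_jI(M;Y_j\mid Y_{j+1}^N)\le\sum_jI(M^{(j)},X_{j+1}^N,Y_{j+1}^N;Y_j)=\sum_jI(M^{(j)};Y_j).$$

The density of $(M^{(j)},Y_j)$ relative to the product of its marginals is $j^{-1}\sum_{l\le j}f_j(X_l,Y_j)$. Jensen's inequality over $X_1,\dots,X_{j-1}$ gives

$$I(M^{(j)};Y_j)\le\mathbb E\log\Big(1+\frac{\Lambda_j}j\Big)=\int_0^\infty\frac{\mathbb P(\Lambda_j>jz)}{1+z}\,dz.\tag{6}$$

Under the tail condition this is $O(j^{-\gamma})$. Summing proves (b).

*(c)* By dominated convergence, (6) is $o(1)$ under the first hypothesis and $o(j^{-1/2})$ under the second. Under the third, $G$ is compact, so the maximal correlation is attained. Indecomposability makes it less than $1$, and (a) applies. ∎

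## Appendix C: Proof of Lemma 1

Assume $\ell_n<\infty$. When $\sigma=0$, let $M_h$ be a constant. Let $\bar X^n$ be the comparison word for $X^n$, and put $\bar{\mathcal I}_h=\sum_{i\in H_h}\imath_i(\bar X_i,Y_i)$. Define a random measure on $\mathbb R$ by

$$\mu_h(\cdot)=\mathbb E\big[e^{\bar{\mathcal I}_h}\mathbf 1\{\bar{\mathcal I}_h\in\cdot\}\,\big|\,X^n,Y^n\big].$$

Put $W_h=\mu_h(\mathbb R)$ and $K_h=\sup_{j\in\mathbb Z}\mu_h([j,j+1))$. All three objects are functions of $(M_h,Y_{H_h})$.

*Step 1: Removing $t$ and $a$.* We have $\sum_ia(\bar X_i)=\sum_ia(X_i)$, and the denominators of the $g_i$ depend only on $Y^n$. Therefore

$$\frac{q(\bar X^n,Y^n)^t}{q(X^n,Y^n)^t}=e^{\bar{\mathcal I}_1+\bar{\mathcal I}_2-\mathcal I}.$$

The two halves of $\bar X^n$ are conditionally independent, so

$$r_{\sigma,t}=e^{-\mathcal I}W_1W_2,\qquad p_\sigma=\int_{[\mathcal I,\infty)}e^{-u}(\mu_1*\mu_2)(du)\le4e^{-\mathcal I}K_1W_2.\tag{7}$$

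For the inequality, split the range into unit intervals. Each has mass at most $2K_1W_2$.

Fix a family of blocks attaining $\nu_n$. By symmetry, we may assume that its blocks $F_j\subseteq H_1$ satisfy $\nu':=\sum_j\delta(F_j)\ge\nu_n/2$.

*Step 2: The decoupled law.* Let $\mathbb E_0$ refer to the law under which $M_h$ and $Y_{H_h}$ are independent with their true marginals. Under this law, $\bar X_{H_h}$ has distribution $\bigotimes_{i\in H_h}Q_i$ and is independent of $Y_{H_h}$. Weighting by $e^{\bar{\mathcal I}_h}$ therefore gives exactly the product law of $(\tilde X_i,\tilde Y_i)_{i\in H_h}$ in Definition 3. In particular $\mathbb E_0W_h=1$.

Under the weighted law, $(M_1,Y_{H_1})$ has density $W_1$ relative to the decoupled law. Given that pair, $\tilde{\mathcal I}=\sum_{i\in H_1}\imath_i(\tilde X_i,\tilde Y_i)$ has distribution $\mu_1/W_1$. Let $\mathcal F$ be the $\sigma$-field generated by the pair. Then

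$$\mathbb E_0K_1=\mathbb E\sup_{j\in\mathbb Z}\mathbb P\big(\tilde{\mathcal I}\in[j,j+1)\,\big|\,\mathcal F\big).$$

When $\sigma=1$, enlarge $\mathcal F$ by revealing the composition of each $\tilde X_{F_j}$ and every letter outside the blocks. By Jensen's inequality this can only increase the right side.

For both values of $\sigma$, the block sums are now conditionally independent. By (3),

$$\mathbb E_0K_1\le c\,\mathbb E(1+D)^{-1/2},\qquad D=\sum_jD_j,$$

where the $D_j\in[0,1]$ are independent with means $\delta(F_j)$. Since $\operatorname{Var}D\le\nu'$, Chebyshev's inequality gives $\mathbb P(D<\nu'/2)\le\min\{1,4/\nu'\}$. Hence $\mathbb E_0K_1\le c(1+\nu_n)^{-1/2}$.

*Step 3: Returning to the true law.* Define

$$\Xi_1=\log\big(1+W_1+4\sqrt{1+\nu_n}\,K_1\big),\qquad\Xi_2=\log(1+W_2).$$

The two almost-sure bounds follow from (7). Step 2 gives $\mathbb E_0e^{\Xi_h}\le c$. The Donsker–Varadhan inequality then gives $\mathbb E\Xi_h\le I(M_h;Y_{H_h})+c$. Sum over $h$. If $\ell_n=\infty$, the same definitions work and the expectation bound is trivial. ∎

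## Appendix D: Proof of Lemma 2

With $Z\sim P_Z^*$, let $\phi_s(\lambda)=\log\mathbb Ee^{-\lambda\mathsf d(s,Z)}$ and $h(s)=\mathbb E\,\mathsf d(s,Z)^3$. By A3, $\mathbb Eh(S)^2<\infty$.

Tilting $P_Z^*$ by $e^{-\lambda\mathsf d(s,z)}$ with $\lambda>0$ does not increase $\mathbb E\,\mathsf d(s,Z)^3$, because the weight decreases in the distortion. So the tilted third absolute central moment is at most $8h(s)$, and

$$|\phi_s'|\le h(s)^{1/3},\qquad0\le\phi_s''\le h(s)^{2/3},\qquad|\phi_s'''|\le8h(s).$$

Also $-\lambda^*d\le\jmath(s)\le\lambda^*h(s)^{1/3}$, by Jensen's inequality. This proves the moment claim.

Put $m(s)=d+\phi_s'(\lambda^*)$. By (2), the law tilted at $\lambda^*$ is $P^*_{Z|S=s}$, so $\mathbb Em(S)=0$. Put $v=\mathbb E\phi_S''(\lambda^*)$. If $v=0$, then $\mathsf d(s,\cdot)$ is $P_Z^*$-almost surely constant for almost every $s$, and (2) gives $R=0$. Hence $v>0$.

Let $\Phi(\lambda)=\lambda kd+\sum_i\phi_{S_i}(\lambda)$, so that $\Phi(\lambda^*)=-\mathcal J$ and $\Phi'(\lambda^*)=\Delta$. Set $\bar h=1+\mathbb Eh(S)$ and $\eta=\min\{\lambda^*/2,\,v/(32\bar h)\}$. By Chebyshev's inequality, with probability at least $1-c/k$,

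$$\sum_ih(S_i)\le k\bar h,\qquad|\Phi''(\lambda^*)-kv|\le\frac{kv}4,\qquad|\Delta|\le\frac{\eta kv}2.$$

On this event, $kv/2\le\Phi''\le3kv/2$ throughout $[\lambda^*-\eta,\lambda^*+\eta]$. So $\Phi'$ has a zero $\hat\lambda$ in this interval. Taylor's theorem gives $\Phi(\hat\lambda)\ge-\mathcal J-\Delta^2/(kv)$.

Let $\hat{\mathbb P}$ be the product law of $Z^k$ tilted at $\hat\lambda$. Under it, $D=\sum_i\mathsf d(S_i,Z_i)-kd$ has mean $0$ and variance in $[kv/2,3kv/2]$. Its third absolute central moments sum to at most $8k\bar h$. By Berry–Esseen, there is a constant $A$ such that $\hat{\mathbb P}(-A\le D\le0)\ge k^{-1/2}$ for large $k$. Thus

$$\rho(S^k)=e^{\Phi(\hat\lambda)}\,\hat{\mathbb E}\big[e^{\hat\lambda D}\mathbf 1\{D\le0\}\big]\ge k^{-1/2}\exp\Big(-\mathcal J-\frac{\Delta^2}{kv}-2\lambda^*A\Big).\qquad∎$$

## Appendix E: Proof of Theorem 1

Assume $\ell_n<\infty$, since otherwise there is nothing to prove. Let $U=\mathcal I-\mathcal J$ and $\Sigma^2=\operatorname{Var}U$. The hypotheses and Hölder's inequality give $\kappa_2n\le\Sigma^2\le cn$. Let $u$ be the sum of the logarithmic terms in (4), with the second omitted when the last clause of the theorem is used.

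In the GMI case, each $V_i\le(\kappa_1n)^{2/3}$. Cut the positions where the partial sums of the $V_i$ first reach half of their total. For large $n$ this gives a partition with $kV_S+\sum_{i\in H_h}V_i\ge\kappa_2n/3$ for both $h$. We use it in Lemma 1.

*Step 1: Bounding the score.* The function $F(x)=x+|x-kR-\frac12\log k|/b$ is nondecreasing, because $b\ge1$. Also $-\log w(T)=\log(2b)+F(\log T)$. On the event in Lemma 2,

$$\log T\le F(\log T)\le\mathcal J+\frac12\log k+2c\Big(1+\frac{\Delta^2}k\Big)+2\log^+E_1+\frac{|\mathcal J-kR|}b.$$

Split the source positions into halves of sizes $\lfloor k/2\rfloor$ and $\lceil k/2\rceil$. Correspondingly write $\Delta=\Delta_3+\Delta_4$ and $\mathcal J-kR=J_3+J_4$, with each term centered. For $h=3,4$ put

$$\Xi_h=c+\frac{4c\Delta_h^2}k+\frac{|J_h|}b.$$

These have bounded means, since $\mathbb E|J_h|\le\sqrt{kV_S}\le b$. Combining with Lemma 1, on the same event,

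$$\log\Gamma(X^n,T,Y^n)\le-U+u+\log2+2\log^+E_1+\sum_{h=1}^4\Xi_h.$$

Here we used the score $p_\sigma/w$ for (4), and the score $Tr_{\sigma,t_0}$ for the last clause.

Let $E_2$ be another independent unit exponential, so that $\min\{1,x\}=\mathbb P(E_2\ge-\log x)$. Put $\Xi_5=\log8+2\log^+E_1+E_2$. Proposition 1 gives

$$P_e\le\frac ck+\mathbb P\Big(U\le u+\sum_{h=1}^5\Xi_h\Big),\qquad\sum_{h=1}^5\mathbb E\Xi_h\le c(1+\ell_n).\tag{8}$$

For $\sigma=1$, the derivation of (8) used no channel moment condition beyond regularity of $(t,a)$.

*Step 2: Removing the random remainders.* Fix $h$ and condition on the variables that determine $\Xi_h$. These are one channel half, one source half, or $(E_1,E_2)$. The remaining summands of $U$ are independent. Their total variance is at least $\kappa_2n/3$, and their third absolute central moments sum to $O(n)$.

By Berry–Esseen, their sum falls in any interval of length $x$ with probability at most $c(1+x)/\sqrt n$. Hence

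$$\mathbb P\Big(u<U\le u+\sum_h\Xi_h\Big)\le\sum_h\mathbb P(u<U\le u+5\Xi_h)\le\frac{c(1+\ell_n)}{\sqrt n}.$$

Applying Berry–Esseen to $U$ itself, we obtain

$$P_e\le\mathsf Q\Big(\frac{\mathbb EU-u}\Sigma\Big)+\delta_n,\qquad\delta_n=\frac{c_1(1+\ell_n)}{\sqrt n}.$$

*Step 3: Inversion.* Suppose that $\delta_n\le\epsilon/2$. The mean value theorem gives

$$\Sigma\,\mathsf Q^{-1}(\epsilon-\delta_n)\le\Sigma\,\mathsf Q^{-1}(\epsilon)+c(1+\ell_n).$$

So (4), with a large enough constant, implies $P_e\le\epsilon$.

Suppose instead that $\delta_n>\epsilon/2$. Then $\Sigma\le c(1+\ell_n)$. Let $x=(4/\epsilon)\sum_h\mathbb E\Xi_h$. With a large enough constant, (4) implies $\mathbb EU\ge u+x+2\Sigma/\sqrt\epsilon$. Markov's and Chebyshev's inequalities in (8) give $P_e\le c/k+\epsilon/4+\epsilon/4\le\epsilon$ for large $n$. ∎

## Appendix F: Proof of Corollary 1

*(a)* Choose a regular pair with $C>\limsup_nkR/n$, and apply (8) with $\sigma=1$. We have $u\le c\log n$. By Proposition 2(c), $\sum_h\Xi_h/n\to0$ in probability. The law of large numbers for $U$ gives $P_e\to0$.

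*(b)* Use $\sigma=0$ if $a=0$, and $\sigma=1$ otherwise. The hypotheses of Theorem 1 hold, and $\delta(F)$ depends only on $|F|$. If it is positive for some block size, then $\nu_n\ge n/c$ for large $n$, and (5) follows from (4). Suppose that it is zero for all blocks.

If $\sigma=0$, then for $P_Y$-almost every $y$ the function $q(\cdot,y)$ is $Q$-almost everywhere constant on the set where it is positive. Since $Q\times P\ll Q\times P_Y$, the true input attains that constant almost surely. Hence $r_{0,t}=\prod_iQ(q(\cdot,Y_i)>0)$ for all $t$.

If $\sigma=1$, consider the set of values of $(M_h,Y_{H_h})$ for which two arrangements of $M_h$ have distinct positive metric values. Since $\delta(H_h)=0$, this set is null under the weighted law of Appendix C. The density $W_h$ is positive on it, so it is also null under the decoupled law. Since $L_n<\infty$, it is null under the true law. Thus $r_{1,t}$ almost surely equals the fraction of permutations with positive metric, for all $t$.

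In both cases the last clause of Theorem 1 applies. ∎

## Appendix G: Proof of Theorem 2

Let $\mathcal P_1,\mathcal P_2,\dots$ be successively finer finite partitions that generate the Borel sets of $\mathcal X$. We ignore $Q$-null cells. Let $N_A$ count the letters of a word that lie in the cell $A$, and define

$$\mathcal E_{n,j}=\Big\{\sum_{A\in\mathcal P_j}\frac{(N_A-nQ(A))^2}{nQ(A)}\le\frac1j\Big\}.$$

For fixed $j$, the multivariate central limit theorem gives $\liminf_nQ^n(\mathcal E_{n,j})>0$. So we can let $j=j_n\to\infty$ slowly enough that, for large $n$, both $Q^n(\mathcal E_{n,j})\ge1/\log n$ and $nQ(A)\ge1$ for all cells. Let $\widehat Q_n=Q^n(\,\cdot\mid\mathcal E_{n,j})$.

The new joint law has density at most $\log n$ relative to the old one. By Proposition 1, the first bound in (8) holds with $u+\log\log n$ in place of $u$. The second becomes $\sum_h\mathbb E\Xi_h\le c(1+L_n)\log n=o(\sqrt n)$. Hence for every $\eta>0$,

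$$P_e\le\mathbb P(U\le\eta\sqrt n)+o(1).\tag{9}$$

Condition on the cells that contain $X_1,\dots,X_n$. The summands of $\mathcal I$ are then independent with means $h_j(X_i)$, where $h_j$ is the conditional mean of $\imath(X,Y)$ given the cell of $X$. On $\mathcal E_{n,j}$, the Cauchy–Schwarz inequality gives

$$\Big|\sum_ih_j(X_i)-nC\Big|\le\sqrt{n\,\mathbb E\,\imath(X,Y)^2/j}=o(\sqrt n).$$

Also $|N_A/(nQ(A))-1|\le j^{-1/2}$ for every cell. By martingale convergence, the conditional variance of $\mathcal I$ is therefore

$$n(1+o(1))\big(\mathbb E\,\imath(X,Y)^2-\mathbb Eh_j(X)^2\big)=nV^{\rm c}+o(n).$$

The third absolute central moments sum to at most $16n\,\mathbb E|\imath(X,Y)|^3$. All these estimates are uniform on $\mathcal E_{n,j}$. Apply Berry–Esseen conditionally in (9), and then let $\eta\downarrow0$. ∎

## Appendix H: Proof of Theorem 3

Let $\Theta$ have i.i.d. fair signs, independent of the source and the code. Let $\bar P(y^n|x^n)=\mathbb EP_\Theta^{\otimes n}(y^n|x^n)$, and let $\bar P(y^n)$ be its output law under $Q^{\otimes n}$. Put

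$$\mathcal K=\log\frac{\bar P(Y^n|X^n)}{\bar P(Y^n)}.$$

Let $\mathcal I$ be the information density of $P_\Theta^{\otimes n}$, and let $\mathcal D$ be the event that the distortion is at most $d$.

*Step 1: A converse for the averaged channel.* We follow the argument of [2, Theorem 1]. Condition on all randomness in the code, so that the encoder $\mathsf f$ and decoder $\mathsf g$ are deterministic. On $\{\mathcal J-\mathcal K\ge\tau\}$ we have $\bar P(Y^n|\mathsf f(S^k))\le e^{\mathcal J-\tau}\bar P(Y^n)$. Therefore

$$\mathbb P(\mathcal D,\ \mathcal J-\mathcal K\ge\tau)\le e^{-\tau}\sum_{y^n}\bar P(y^n)\,\mathbb E\,e^{\mathcal J+\lambda^*k(d-\mathsf d_k(S^k,\mathsf g(y^n)))}\le e^{-\tau},\tag{10}$$

where the last step uses (2). The bound persists after averaging over the code.

*Step 2: The information lost by averaging.* The likelihood of $Y^n$ given $(X^n,\theta)$ factors over the coordinates $\theta_u$. So does the likelihood of $Y^n$ given $\theta$, because an erasure has probability $\frac12$ for every $\theta$. Both involve only the finitely many $u$ that occur in $X^n$. By Bayes' rule,

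$$e^{\mathcal K-\mathcal I}=\prod_u\frac{\mathbb P(\Theta_u\mid Y^n)}{\mathbb P(\Theta_u\mid X^n,Y^n)}.$$

Given $(X^n,Y^n)$, the $\Theta_u$ are independent. The conditional mean of $e^{(\mathcal K-\mathcal I)/2}$ is thus a product of Bhattacharyya coefficients, each at most $1$.

Suppose that $u$ occurs exactly once and is erased. The two posteriors are then $(\frac12,\frac12)$ and, in some order, $(\frac34,\frac14)$. Their coefficient is $\beta_0=\sqrt{3/8}+\sqrt{1/8}<1$. If $N$ is the number of such $u$, then $\mathbb Ee^{(\mathcal K-\mathcal I)/2}\le\mathbb E\beta_0^N$.

The first coordinates of the inputs are i.i.d. with law $\omega$. The erasure indicators are i.i.d. fair bits independent of them. Replace $n$ by a Poisson sample size of mean $n$, which equals $n$ with probability at least $1/(e\sqrt n)$. The counts for different $u$ become independent, so

$$\mathbb E\beta_0^N\le e\sqrt n\,\exp\Big(-\frac{1-\beta_0}2\sum_un\omega_ue^{-n\omega_u}\Big).$$

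For $u\ge n^{1-\gamma}$ we have $n\omega_u\le1$, and these $u$ have total mass of order $n^{-\gamma}$. So there is a $c_2>0$, depending only on $\gamma$, such that $\mathbb Ee^{(\mathcal K-\mathcal I)/2}\le e^{-2\tau}$ for $\tau=c_2n^{1-\gamma}$ and large $n$. By Markov's inequality,

$$\mathbb P(\mathcal K>\mathcal I-2\tau)\le e^{-\tau}.\tag{11}$$

*Step 3: Fixing the channel.* Let $\xi_{n,k}(\theta)=\mathbb P(\mathcal D,\ \mathcal I-\mathcal J\le\tau\mid\Theta=\theta)$. By (10) and (11), $\mathbb E\xi_{n,k}(\Theta)\le2e^{-\tau}$ for large $n$. Hence

$$\sum_n\sum_{k\le\beta_+n}n\,\mathbb E\xi_{n,k}(\Theta)<\infty.$$

For almost every $\theta$, it follows that $\xi_{n,k}(\theta)\le1/n$ for all large $n$ and all admissible $k$.

Fix such a $\theta$. By the assumption on the input, $\mathcal I-\mathcal J$ is a sum of independent terms with mean $nC-kR$ and variance $kV_S+nV$. Berry–Esseen gives

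$$P_e\ge\mathbb P(\mathcal I-\mathcal J\le\tau\mid\Theta=\theta)-\frac1n\ge\mathsf Q\Big(\frac{nC-kR-\tau}{\sqrt{kV_S+nV}}\Big)-\frac c{\sqrt n}.$$

So $P_e\le\epsilon$ forces $nC-kR\ge\sqrt{kV_S+nV}\,\mathsf Q^{-1}(\epsilon)+\tau-c$. The theorem follows with $c_\gamma=c_2/2$. ∎
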